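\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\Rules}{\mathsf{R}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\To}{\Rightarrow}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\Lv}{\mathsf{L}}
\newcommand{\Hh}{\mathsf{H}}
\newcommand{\duel}{\mathsf{d}}
\newcommand{\rd}{\mathrm{rd}}
\newcommand{\wrt}{\mathrm{wr}}
\renewcommand{\bar}{\overline}

\title{Factorial Lower Bounds for Tableaux\\ in the Coalgebraic $\mu$-Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
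\maketitle

\begin{abstract}
In the tableau calculus of C\^irstea, Kupke and Pattinson for the coalgebraic $\mu$-calculus, a refutation is a finite graph in which different nodes may carry the same sequent. We determine how much repetition is needed. For every logic with a normal, branching box, which includes the modal, graded, probabilistic and coalitional $\mu$-calculi, we give unsatisfiable guarded formulas of size $O(n)$ whose closed tableaux all contain $\Omega(n!)$ copies of one sequent, whichever sound modal rules are used. The number of nodes remains factorial under weakening and all cuts that introduce no new fixpoint formulas. In the original calculus, closed tableaux for these formulas need $2^{(n-2)!}$ nodes if they are trees with back edges, and already alternation-free formulas can need $2^{\Omega(n)}$ copies of a sequent. For complete rule sets, these bounds are optimal up to a constant factor in the topmost exponent. The general upper bound includes unguarded formulas, provided that traces which eventually stand still are not counted as bad.
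\end{abstract}

\section{Introduction}

A tableau for a logic without fixpoints never has to refute a sequent twice: the first refutation can be shared. The number of sequents, which is $2^{O(n)}$ for a formula of size $n$, therefore bounds the size of refutations. With fixpoints, refutations contain cycles, and each infinite path has to carry a trace on which a least fixpoint is unfolded forever. Merging two nodes with the same label creates new paths, and these may lack such a trace.

C\^irstea, Kupke and Pattinson \cite{CKP} meet this difficulty in their calculus for the coalgebraic $\mu$-calculus. After their Definition~4.11 they explain that nodes are kept apart from labels because they cannot guarantee that the refuting player has a winning strategy that depends on the current sequent alone. Their completeness proof pairs each sequent with a state of a Safra automaton, and so allows $2^{O(n\log n)}$ copies of it at bounded alternation depth. This leaves the question whether the copies are needed, and if so, how many.

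We show that the factorial overhead cannot be avoided. Our lower bounds apply to every logic with a \emph{branching box}, that is, a normal box that admits two distinct successors, and to every sound set of modal rules. The main example is a family of unsatisfiable formulas $A_n$ of size $O(n)$ and alternation depth two. With the usual modal rule, $A_n$ has a closed tableau that uses only $O(n)$ different sequents. Nevertheless, every closed tableau for $A_n$ has $n!/24$ nodes with one and the same label. At least $(n+1)!$ nodes are needed even if we admit weakening and cuts on formulas of any size and modal depth, as long as these contain no new fixpoint formulas (Theorem~\ref{thm:main}). If tableaux of the original calculus are drawn as trees with back edges, as is common for cyclic proofs, the bound becomes $2^{(n-2)!}$ (Theorem~\ref{thm:tree}). A second family shows that alternation-free formulas can require exponentially many copies of a sequent (Theorem~\ref{thm:af}).

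We begin with the matching upper bounds for complete rule sets. The general bound does not assume guardedness, and so confirms the conjecture in \cite[Section~7]{CKP} that the calculus is sound and complete for all formulas, subject to a necessary adjustment of the notion of bad trace. We then explain how to read a finite-state strategy off any closed tableau for a suitable formula. The formula $A_n$ describes a game in which one player permutes $n+1$ tokens and asks the other to decide duels between them. The second player wins by fixing a ranking of the tokens, and we show that every finite-state winning strategy can be forced to keep track of a complete ranking. Part of the tableau thus covers a Cayley graph of the symmetric group, which gives both the factorial and the doubly exponential bound.

\textbf{Related Work.}
The tableaux of \cite{CKP} generalise those of Niwi\'nski and Walukiewicz \cite{NW}. Later decision procedures for coalgebraic $\mu$-calculi dispense with rules and with guardedness \cite{FLV,HS}. In particular, the \textsc{Exptime} bound for unguarded formulas is due to Hausmann and Schr\"oder \cite{HS}, and for Kripke semantics there are unguarded tableaux by Friedmann and Lange \cite{FL}. Our upper bounds adapt the construction of \cite{CKP} and use known determinisation results.

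The closest lower bounds concern automata and games: Michel's factorial bound for complementation \cite{Mi}, the memory bounds of Dziembowski, Jurdzi\'nski and Walukiewicz \cite{DJW}, and the determinisation bound that Colcombet and Zdanowski \cite{CZ} derive from the memory needed in a game. These do not by themselves bound tableaux in terms of formula size. A tableau need not recognise all paths with a bad trace, the whole game has to be described by a short formula, and the refuter has further moves available. Our induction on tokens follows the familiar decomposition of a graph that satisfies a Rabin condition \cite{Kl}. Annotated calculi \cite{Ju,St,DKMV,MV} store trace information in the sequents; our bounds hold without any annotation discipline. Hrube\v{s} \cite{Hr} proves bounds of the form $2^{n^{\varepsilon}}$ for fixpoint-free modal logic with unrestricted cuts, by a different method. The exponential cost of turning graphs into trees with back edges is known for formulas \cite{KMV}, and the Cayley graph that we meet is studied in \cite{HRW}.

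\section{The Coalgebraic $\mu$-Calculus and its Tableaux}

We use the syntax and semantics of \cite{CKP}. Fix a similarity type $\Lambda$ and a monotone $\Lambda$-structure $T$, that is, a set functor with monotone predicate liftings $\sem{\heartsuit}_X:\mathcal P(X)^r\to\mathcal P(TX)$ for the operators of $\Lambda$ and their duals. Formulas are in negation normal form, $\bar A$ is the negation of $A$, and a \emph{sequent} is a finite set of formulas, read conjunctively. Literals and modal formulas are \emph{atomic}. Root sequents are assumed to be clean.

A \emph{move} leads from a conjunction, disjunction or modal formula to one of its arguments, or from $\eta p.A$ to its \emph{unfolding} $A[p:=\eta p.A]$. The closure $\Cl(\Gamma)$ consists of the formulas reachable from $\Gamma$ by moves, and has at most as many elements as $\Gamma$ has symbols. Among the fixpoint formulas that an infinite sequence of moves unfolds infinitely often, there is a unique shortest one (see e.g.\ \cite{KMV}). The sequence is \emph{bad} if this is a $\mu$-formula. Badness is a parity condition: give positive priorities to fixpoint formulas, odd for $\mu$, even for $\nu$, and larger for shorter formulas.

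In the model-checking game on a model $(X,\gamma,h)$, positions $(A,x)$ follow these moves, with $\exists$ choosing disjuncts and $\forall$ conjuncts. At $(\heartsuit(A_1,\dots,A_r),x)$, player $\exists$ names sets with $\gamma(x)\in\sem{\heartsuit}(U_1,\dots,U_r)$ and $\forall$ continues at some $(A_i,y)$ with $y\in U_i$. Literals are evaluated, a player who is stuck loses, and $\exists$ wins the infinite plays that are not bad. She has a positional strategy that wins from exactly those $(A,x)$ where $x\models A$. This does not require guardedness \cite[Section~3]{HS}.

\begin{defi}
A \emph{one-step rule} $\Gamma_0/\Gamma_1\cdots\Gamma_m$ has as premise a finite set of formulas $\heartsuit(p_1,\dots,p_r)$ in which no variable is repeated, and as conclusions sets of variables of $\Gamma_0$. A valuation $\tau$ in $\mathcal P(X)$ interprets the premise as a subset of $TX$ and the conclusions as subsets of $X$. A set $\Rules$ of rules is \emph{sound} if, under every valuation, each rule with non-empty premise has a non-empty conclusion. It is \emph{complete} if, whenever a set $\Theta$ of the same shape as a premise is empty under $\tau$, there are a rule and a renaming $\sigma$ that maps $\Gamma_0$ injectively into $\Theta$ and makes all $\Gamma_i\sigma$, $i\geq1$, empty under $\tau$.
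\end{defi}

Completeness in this form is what one-step completeness and closure under contraction provide in \cite{CKP}. Every monotone structure has a sound and complete rule set \cite[Proposition~4.7 and Remark~5.7]{CKP}.

\begin{defi}
The tableau rules over $\Rules$ are
\[
(\land)\frac{\Gamma;A\land B}{\Gamma;A;B}\quad
(\lor)\frac{\Gamma;A\lor B}{\Gamma;A\quad\Gamma;B}\quad
(\mathsf f)\frac{\Gamma;\eta p.A}{\Gamma;A[p:=\eta p.A]}\quad
(\mathsf m)\frac{\Gamma_0\sigma;\Delta}{\Gamma_1\sigma\ \cdots\ \Gamma_m\sigma}\quad
(\mathsf{Ax})\frac{\Gamma;A;\bar A}{}
\]
where the principal formula is not in $\Gamma$, the rule $\Gamma_0/\Gamma_1\cdots\Gamma_m$ is in $\Rules$, and the substitution $\sigma$ identifies no two members of $\Gamma_0$. A \emph{tableau} is a finite rooted graph, with all nodes reachable, in which each node $v$ carries a sequent $\ell(v)$ and a rule instance with that premise, and has a successor for each conclusion.

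A \emph{trace} follows one formula along a path, starting anywhere. It makes the corresponding move when its formula is principal, and stands still when it is a side formula. At $(\mathsf m)$ it moves from $\heartsuit(p_1,\dots,p_r)\sigma$ to some $p_j\sigma$ with $p_j$ in the chosen conclusion. A trace is \emph{bad} if it makes infinitely many moves and these form a bad sequence. A tableau is \emph{closed} if every infinite path has a bad trace.
\end{defi}

For guarded formulas no trace can stand still forever, and this is the notion of closed tableau of \cite{CKP}. Where we say so, a tableau for $A$ may also use
\[
(\mathsf W)\frac{\Gamma;\Delta}{\Gamma}\qquad\qquad
(\mathsf{Cut})\frac{\Gamma}{\Gamma;C\quad\Gamma;\bar C}
\]
with $\Delta$ possibly empty. Traces stand still on $\Gamma$ and may start at cut formulas. A cut is \emph{analytic} if $C\in\Cl(A)$. It is \emph{conservative} if $C$ is built by $\land$, $\lor$ and arbitrary modal operators from literals, members of $\Cl(A)$ and their negations.

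\begin{defi}
A \emph{branching box} is a unary operator $\Box$, with dual $\Diamond$, such that each $\sem{\Box}_X$ preserves finite intersections, including the empty one, and some $\xi\in T\{0,1\}$ lies in both $\sem{\Diamond}(\{0\})$ and $\sem{\Diamond}(\{1\})$.
\end{defi}

The first condition makes the rules $(K)$ $\Diamond p_0;\Box p_1;\dots;\Box p_m\,/\,p_0;\dots;p_m$ sound. By the second, a Kripke model in which every state has one or two successors becomes a $T$-model with the same meaning of $\Box$: map $\xi$ along an enumeration of the successors.

\begin{exa}
Four of the five logics in \cite[Example~2.1]{CKP} have a branching box. We take $\Box$ and $\xi=\{0,1\}$ for the modal $\mu$-calculus, $[0]$ and multiplicities one for the graded $\mu$-calculus, and $\langle1\rangle$ and the uniform distribution for the probabilistic $\mu$-calculus. For coalition logic with at least one agent we take $[\emptyset]$ and a game in which one agent selects the outcome. The box of the monotone $\mu$-calculus does not preserve intersections.
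\end{exa}

\section{Upper Bounds}

We first establish the bounds against which our examples will be measured. Soundness is proved as in \cite[Theorem~4.14]{CKP}.

\begin{prop}\label{prop:sound}
If $\Rules$ is sound, every label of a closed tableau is unsatisfiable.
\end{prop}
\begin{proof}
Suppose that $\ell(v)$ holds at a state of a model, and fix a positional winning strategy for $\exists$ in the model-checking game. We follow a path from $v$, keeping a state at which the current label holds. At $(\lor)$ we choose as the strategy does. At $(\mathsf m)$ we interpret each variable of the premise by the set that the strategy names for that argument. The premise is then non-empty, so we may pass to a conclusion and a state in its interpretation. The path never ends, and the moves of any trace on it form a play that follows the strategy from a winning position. Hence no trace is bad.
\end{proof}

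For completeness, consider the \emph{tableau game} on the subsets of $\Cl(\Gamma)$. Starting at $\Gamma$, player $\forall$ chooses rule instances and $\exists$ chooses conclusions. A player who is stuck loses, and $\forall$ wins the infinite plays with a bad trace. The game is finite once we identify instances with the same conclusions and traces. Without guardedness, the non-modal rules need not terminate, and we have to decide when to interrupt them.

\begin{prop}\label{prop:complete}
If $\Rules$ is complete and $\exists$ wins the tableau game, then $\Gamma$ is satisfiable.
\end{prop}
\begin{proof}
Let $f$ be her winning strategy, and let $Y$ be the set of finite $f$-plays that are empty or end with a modal step. Take $y\in Y$, with last sequent $\Delta$. Let $\forall$ continue by cycling through the non-atomic formulas of $\Cl(\Gamma)$, decomposing each one if it is present. This gives a finite or infinite $f$-play $\pi_y$, in which, after $y$, every non-atomic formula that is present later becomes principal, and atomic formulas persist.

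Consider the triples $(C,k,D)$ such that a trace on $\pi_y$ leads from $C\in\Delta$ at the end of $y$ to an atomic $D$, and $k$ is the largest priority it unfolds, or $0$ if there is none. There are finitely many, so all are realised within a finite prefix $y^+$ of $\pi_y$ that extends $y$. The last sequent $\Delta^+$ of $y^+$ has no complementary literals, as $f$ is winning. Make a variable true at $y$ iff it lies in $\Delta^+$.

For $D=\heartsuit(C_1,\dots,C_r)\in\Delta^+$, let $U_{D,i}\subseteq Y$ consist of the extensions of $y^+$ by one modal step in which a trace moves from $D$ to $C_i$. The sets $\sem{\heartsuit}(U_{D,1},\dots,U_{D,r})$ have a common element. Otherwise, apply completeness with distinct variables $p_{D,i}$ interpreted by the $U_{D,i}$. We obtain a rule with only empty conclusions that $\forall$ can play after $y^+$. But the answer of $f$ gives an element of the conclusion that it selects. We let $\gamma(y)$ be a common element.

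In the model-checking game, from $(C,y)$ with $C\in\Delta$, player $\exists$ follows the current formula along $\pi_y$ and resolves a disjunction as $f$ does when it next becomes principal. At a modal formula $D$ she names the sets $U_{D,i}$. Every literal reached is true. An infinite play that stays at $y$ is a trace on $\pi_y$, and so is not bad. Any other infinite play visits states $y_0,y_1,\dots$ whose union is an $f$-play. Its segment at $y_j$ determines a triple $(C,k,D)$, which some trace realises within $y_j^+$. These traces join to a trace on the union with the same maximal priority in each segment. This trace is not bad, so neither is the play.
\end{proof}

We use three published facts. Rabin games on finite graphs are determined, with positional strategies for the Rabin player \cite{Kl}. A nondeterministic parity automaton with $N$ states has an equivalent deterministic Rabin automaton with $2^{O(N\log N)}$ states \cite{CaZ}; for a bounded number of priorities, Safra's construction as used in \cite{CKP} suffices. A nondeterministic co-B\"uchi automaton has an equivalent deterministic one with at most $3^N$ states \cite{MH}.

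\begin{thm}\label{thm:upper}
Let $\Rules$ be sound and complete, and let $N=|\Cl(\Gamma)|$. Then $\Gamma$, guarded or not, is unsatisfiable iff it has a closed tableau. In that case it has one with $2^{O(N\log N)}$ nodes, and one with $2^{O(N)}$ nodes if $\Gamma$ is guarded and alternation-free.
\end{thm}
\begin{proof}
One direction is Proposition~\ref{prop:sound}. For the other, a parity automaton with $O(N)$ states recognises the plays with a bad trace, by guessing the current formula and whether it is about to be unfolded. Determinise it and take the product with the tableau game. If $\Gamma$ is unsatisfiable, then $\forall$ wins by Proposition~\ref{prop:complete} and determinacy. The positions reachable under a positional winning strategy form a closed tableau of the stated size. If $\Gamma$ is guarded and alternation-free, an infinite trace is bad iff it unfolds $\nu$-formulas only finitely often, so the automaton is co-B\"uchi.
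\end{proof}

\begin{rem}
Bad traces must be required to keep moving. The sequent $\nu p.p\,;\,\mu q.(r\lor q)$ is satisfiable, and unfolding $\nu p.p$ gives a tableau with one node and a loop. The definition in \cite{CKP}, applied literally to this unguarded sequent, would count the trace that rests on the $\mu$-formula as bad.
\end{rem}

\section{From Tableaux to Strategies}

From now on $T$ has a branching box and $\Rules$ is sound. Our formulas describe games played in rounds. Player $\forall$ contributes one bit $g$ per round by choosing between $\Diamond g$ and $\Diamond\bar g$, and $\exists$ contributes the values of the other variables. For a literal $l$ over a free variable we put
\[
l\To C\;:=\;\bar l\lor(l\land C),
\]
associating to the right.

\begin{defi}
A \emph{test formula} is a clean, guarded formula $A$ without vacuous binders that is built from literals, $\Diamond g$ and $\Diamond\bar g$ by $\land$, $\To$, $\Box$ and fixpoints, where $\Box$ is never applied to $g$ or $\bar g$. A \emph{thread} over a sequence $\alpha_0,\alpha_1,\dots$ of truth assignments is a sequence of moves in $\Cl(A)$ that avoids literals. It may start in any round, enters the next round with each modal move, and passes from $l\To C$ to $l\land C$ in round $t$ only if $\alpha_t$ satisfies $l$.
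\end{defi}

To refute a test formula we let $\forall$ play \emph{canonically}. In each round he applies $(\land)$, $(\lor)$ and $(\mathsf f)$ in a fixed order until the sequent is atomic. He then uses $(\mathsf{Ax})$ if he can, and otherwise applies $(K)$ to all boxes and one diamond. In the latter case he fixes an assignment $\alpha_t$ that satisfies the literals present. If $\alpha_t$ satisfies $l$, then $\exists$ has not chosen $\bar l$ in this round. So every thread that starts at $A$ in round $0$ is the sequence of moves of a trace.

For lower bounds we need a converse that applies to arbitrary tableaux. We let $\exists$ pretend that all fixpoint formulas in $\Cl(A)$ are true. Let $\Sigma$ be a finite set of assignments to the variables other than $g$. Consider the $T$-model with states $(w,b)\in\Sigma^\omega\times\{0,1\}$, in which $g$ has value $b$, the other variables are given by the first letter of $w$, and the successors are $(w',0)$ and $(w',1)$ for the tail $w'$ of $w$.

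\begin{defi}
\emph{Naive truth} in this model declares the fixpoint formulas of $\Cl(A)$ true everywhere and their negations false everywhere, and treats literals, connectives and modal operators as usual. The test formula $A$ is \emph{stable} over $\Sigma$ if the unfolding of each fixpoint formula in $\Cl(A)$ is naively true everywhere.
\end{defi}

This is consistent, since the negation of a fixpoint formula in $\Cl(A)$ contains a diamond other than $\Diamond g$ and $\Diamond\bar g$ and so is not in $\Cl(A)$. Naive truth is defined for all formulas in a tableau with conservative cuts, and exactly one of $C$ and $\bar C$ is naively true at each state.

Fix a closed tableau for a stable $A$, possibly with weakening and conservative cuts, and one successor node for each conclusion. A node $v$ \emph{accepts} $w$ if $\ell(v)$ is naively true at $(w,b)$ for some $b$. In that case let $b$ be the largest such value. The \emph{round} from $v$ on $w$ is the following path. At each non-modal rule, take the first conclusion that is naively true at $(w,b)$. At the first modal rule, take the first conclusion whose node accepts $w'$, and stop. The assignment of the round consists of the first letter of $w$ and the value $b$ for $g$.

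\begin{lem}\label{lem:walk}
If $v$ accepts $w$, the round from $v$ on $w$ exists and is finite. Iterating rounds gives nodes $v=v_0,v_1,\dots$ and assignments over which there is a bad thread that, for all large $t$, begins round $t$ at a member of $\ell(v_t)$. Moreover, there is an $m\geq1$, depending on the tableau, such that acceptance and the round depend only on $v$ and the first $m$ letters of $w$.
\end{lem}
\begin{proof}
A naively true sequent is not an axiom. Each of $(\land)$, $(\lor)$, $(\mathsf W)$ and $(\mathsf{Cut})$ has a naively true conclusion if its premise is naively true, and so does $(\mathsf f)$ by stability. At $(\mathsf m)$, let $\tau(p)$ be the set of $b'$ for which $p\sigma$ is naively true at $(w',b')$. By naturality $\xi$ lies in the interpretation of the premise, so soundness supplies a suitable conclusion.

We thus obtain an infinite path, and it has a bad trace. A formula that this trace unfolds is naively true, hence in $\Cl(A)$, and the trace stays in $\Cl(A)$ from then on. By guardedness it makes infinitely many modal moves, so all rounds are finite. It can visit $l\land C$ only when $l$ is true, so a tail of it is the required thread. Finally, by naturality, the naive truth of a formula depends on at most $k+1$ letters if its modal depth outside fixpoint formulas is $k$, and the tableau contains finitely many formulas.
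\end{proof}

\section{The Duel Game}

Let $n\geq2$. The game has $n+1$ tokens, one on each of the places $0,\dots,n$. Define permutations of the places by
\[
\rho_1(i)=i-1 \bmod (n+1),\qquad \theta=(0\;1),\qquad \rho_0=\rho_1\theta .
\]
They generate the group $\Sym$ of all permutations of the places, and as this group is finite they generate it as a monoid. In each round $\exists$ announces a letter from $\{0,1,\duel\}$. A letter $s\in\{0,1\}$ moves the tokens by $\rho_s$. The letter $\duel$ calls a \emph{duel} between the tokens on places $0$ and $1$. The token on the place $b$ named by $\forall$ wins, the other loses, and the tokens move by $\rho_{1-b}$. This takes the winner to place $n$. If there are infinitely many duels, the aim of $\forall$ is that some token wins infinitely often and loses only finitely often.

We express this with a variable $q$ for duels and a variable $s$ for the other two letters, and let $g$ name the winner:
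\begin{align*}
D_0&=(q\To\bar g\To x)\land(\bar q\To s\To y)\land(\bar q\To\bar s\To z),\\
D_1&=(q\To g\To x)\land(\bar q\To\bar s\To y)\land(\bar q\To s\To\nu z.\Box D_0),\\
\X&=\mu x.\nu y.\Box^nD_1,\qquad\qquad \Lv=\mu p.(\bar q\To\Box p),\\
A_n&=\nu h.(\Diamond g\land\Diamond\bar g\land\Box h\land\Lv\land\X).
\end{align*}
This is a test formula of size $O(n)$ with five fixpoint operators. We regard $\Sigma=\{0,1,\duel\}$ as a set of assignments, with $q$ true only in $\duel$ and $s$ true only in $1$. Then $A_n$ is stable, and every implication and modal formula in its closure is naively true everywhere.

Write $P_0$ and $P_1$ for the members of $\Cl(A_n)$ that arise from $D_0$ and $D_1$, and $P_i=\Box^{i-1}P_1$ for $2\leq i\leq n$. The arguments of boxes in $\Cl(A_n)$ are $A_n$, $\Lv$ and $P_0,\dots,P_n$. The definitions give the following description of threads.
\begin{itemize}
\item A thread that begins a round at $A_n$ can begin the next at $A_n$, $\Lv$ or $P_n$. A thread that stays at $A_n$ is not bad.
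\item A thread at $\Lv$ can only return to $\Lv$, and can do so iff the round is not a duel. A thread that stays at $\Lv$ is bad.
\item A thread at $P_i$ follows the token on place $i$. It ends when the token loses, and unfolds $\X$ exactly when the token wins. It is bad iff it unfolds $\X$ infinitely often.
\end{itemize}

\begin{prop}\label{prop:unsat}
The formula $A_n$ has a closed tableau over the rules $(K)$ in which only $O(n)$ different sequents occur. In particular, $A_n$ is unsatisfiable.
\end{prop}
\begin{proof}
Player $\forall$ fixes a ranking of the tokens, remembers their places, and plays canonically. He always chooses the diamond that favours the higher of the tokens that will be on places $0$ and $1$ in the next round. This needs finite memory and so defines a tableau.

On an infinite path with finitely many duels there is a bad thread through $\Lv$. Otherwise, the highest token among those that take part in infinitely many duels eventually wins all of its duels. A thread can wait at $A_n$ until one of these late wins, pass to $P_n$, and follow the token from then on. This thread is bad.

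After the first round, each round begins with $A_n$, one of $g$ and $\bar g$, the formulas $P_j,\dots,P_n$ for some $j\geq1$, and a subset of $\{\Lv,P_0\}$. Each of these $O(n)$ sequents leads to a bounded number of others within the round. The last claim follows from Proposition~\ref{prop:sound}.
\end{proof}

We now show that no finite-state strategy can avoid storing a ranking.

\begin{defi}
A \emph{machine} has a finite non-empty set $Q$ of states, transitions $\delta:Q\times\Sigma\to Q$, a map $\beta:Q\to\{0,1\}$ that names the winner if a duel is called, and sets $F(v)$ of places for $v\in Q$. It is \emph{winning} if on every run with infinitely many duels, from any state, some token wins infinitely often and, from some step on, never loses and stands in $F(v)$ whenever the state is $v$.
\end{defi}

\begin{lem}\label{lem:ranking}
A winning machine has a non-empty set $S\subseteq Q$, closed under the letters $0$ and $1$, and a surjection $v\mapsto\pi_v$ from $S$ to $\Sym$ such that
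\[
\pi_{\delta(v,s)}=\rho_s\pi_v\quad(s=0,1)\qquad\text{and}\qquad\pi_v(1),\dots,\pi_v(n)\in F(v).
\]
\end{lem}
\begin{proof}
For $k=0,\dots,n$ we construct a non-empty set $S_k\subseteq Q$ and distinct \emph{marked} places $t_1(v),\dots,t_k(v)\in F(v)$ for each $v\in S_k$. Call a transition from $v$ \emph{$k$-allowed} unless it is a duel and one of these places is $0$ or $1$. We maintain that
\begin{enumerate}
\item[(a)] $S_k$ is closed and strongly connected under $k$-allowed transitions;
\item[(b)] a $k$-allowed transition from $v\in S_k$ to $v'$ moves the token on $t_i(v)$ to $t_i(v')$.
\end{enumerate}
For $S_0$ take any bottom strongly connected component of the machine.

Let $k<n$, so that at least two places are unmarked. Start at some $v_0\in S_k$ with any placement of the tokens, and let $G$ be the graph of pairs of a state and a placement that are reachable by $k$-allowed transitions. Every state of $S_k$ occurs in $G$. The graph is strongly connected: a run from $v_0$ can be extended to return to $v_0$, and then repeated until it induces the identity permutation. By (b), the same $k$ tokens stand on marked places throughout $G$, and they take part in no duel. Any two unmarked tokens duel on some edge of $G$, because the letters $0$ and $1$ can bring them to places $0$ and $1$.

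Take a closed walk through all edges of $G$ and repeat it forever. As the machine is winning, this run has a token $e$ as in the definition, and $e$ is unmarked because it wins duels. By periodicity, $e$ loses on no edge of $G$, and stands in $F(v)$ at every vertex with state $v$. Every other unmarked token loses to $e$ on some edge. Since $G$ is strongly connected, the place of $e$ at a vertex with state $v$ is therefore \emph{the unique unmarked place whose token cannot be made to lose by a $k$-allowed run from $v$}. This description depends only on $v$. We call the place $t_{k+1}(v)$, and note that it satisfies (b). To restore (a), let $S_{k+1}$ be a bottom strongly connected component of $S_k$ under the $(k+1)$-allowed transitions.

Finally put $S=S_n$, let $\pi_v(i)=t_i(v)$ for $i\geq1$, and let $\pi_v(0)$ be the remaining place. The letters $0$ and $1$ are always allowed, so (b) gives the equation. Surjectivity follows because $\rho_0$ and $\rho_1$ generate $\Sym$.
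\end{proof}

Cuts on formulas of large modal depth let $\forall$ see letters in advance. We neutralise this by padding the input with rounds that have no effect.

\begin{thm}\label{thm:main}
Let $T$ have a branching box, let $\Rules$ be sound, and let $n\geq2$. Every closed tableau for $A_n$, even with weakening and conservative cuts, has at least $(n+1)!$ nodes. If all its cuts are analytic, and in particular if it has none, then at least $n!/24$ of its nodes carry the same sequent.
\end{thm}
\begin{proof}
Take $m$ from Lemma~\ref{lem:walk} and let $\iota$ consist of $(n+1)m$ letters $1$. This word contains no duel and induces the identity permutation. The root accepts every word. Run the rounds on inputs $\iota a_0\iota a_1\cdots$ with $a_j\in\Sigma$, and let $Q$ be the set of nodes at which the blocks $\iota a_j$ begin. The rounds of a block see nothing beyond the following copy of $\iota$. So they are determined by the first node $v$ and the letter $a$. Let $\delta(v,a)$ be the node at which they end, let $\beta(v)$ be the value of $g$ in the last round of the block $\iota\duel$, and put $F(v)=\{i\mid P_i\in\ell(v)\}$.

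On a run with infinitely many duels, the bad thread of Lemma~\ref{lem:walk} stays neither at $A_n$ nor at $\Lv$. It therefore follows a token, and the machine is winning. Lemma~\ref{lem:ranking} gives $|Q|\geq(n+1)!$.

If all cuts are analytic, every naively true modal formula in the tableau lies in $\Cl(A_n)$. The label of a node in $Q$ then consists of arguments of boxes and at most one of $g$ and $\bar g$. At least $n!$ nodes $v\in S$ have $\pi_v(0)=0$, and their labels contain $P_1,\dots,P_n$. These labels can differ only in $A_n$, $\Lv$, $P_0$ and the literal, which leaves $2^3\cdot3=24$ possibilities.
\end{proof}

The theorem also limits calculi that replace the trace condition by annotations. Call a calculus \emph{annotated} if it has the following form for each root formula. Every sequent has a finite set of possible annotations. Erasing them turns each rule into a tableau rule or an instance of $(\mathsf W)$. Infinite branches are judged by a Rabin condition on annotated sequents, and this condition implies that the branch has a bad trace.

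\begin{cor}
Under the assumptions of Theorem~\ref{thm:main}, an annotated calculus that refutes $A_n$, even by an infinite derivation, has at least $n!/24$ annotations for some sequent. Hence no annotated calculus is complete if its annotations only give each formula a mark from a fixed finite set.
\end{cor}
\begin{proof}
A refutation is a winning strategy for the Rabin player on a finite graph. The graph of a positional winning strategy, with annotations erased from the labels, is a closed tableau with weakening. For the second claim, marks give only $2^{O(n)}$ annotations per sequent.
\end{proof}

By contrast, one focus mark per formula suffices for the guarded alternation-free modal $\mu$-calculus \cite{MV}.

\section{Trees with Back Edges}

A tableau is a \emph{tree with back edges} if it has a spanning tree, directed away from the root, such that every other edge leads from a node to itself or to an ancestor. Unravelling a closed tableau with $M$ nodes until a node repeats gives a closed tableau of this kind with at most $M^M$ nodes. Theorem~\ref{thm:upper} thus yields the upper bound $2^{2^{O(N\log N)}}$.

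For the lower bound we count simple cycles in the Cayley graph on $\Sym$ with edges $\pi\to\rho_s\pi$, using the classical technique of joining cycles (compare \cite{HRW}).

\begin{lem}\label{lem:cycles}
For $n\geq6$, every edge of the Cayley graph lies on at least $2^{(n-2)!}$ simple cycles.
\end{lem}
\begin{proof}
The $\rho_1$-edges form $n!$ disjoint cycles, one for each circular order of the tokens. Let $J$ be the graph on these cycles that has, for each pair $\{\pi,\theta\pi\}$, an edge between the cycles of its two members. Such an edge swaps two tokens that are neighbours in the circular order. Hence $J$ is connected, simple and $(n+1)$-regular.

Using $\rho_0$ instead of $\rho_1$ at both $\pi$ and $\theta\pi$ exchanges their successors, and so joins their cycles if these are distinct. Doing this for all edges of a subtree of $J$ gives one simple cycle through exactly the elements of the cycles in that subtree. If the subtree has an edge, both generators occur.

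Choose a maximal set of vertices of $J$ at pairwise distance at least three. It has $c\geq n!/((n+1)^2+1)>1$ elements, and the stars around them are disjoint. Extend these stars to a spanning tree. It has $c$ vertices of degree $n+1$, and so its number of leaves is
\[
\lambda\geq(n-1)c\geq2(n-2)!.
\]
Deleting arbitrary sets of leaves gives $2^\lambda$ different simple cycles, each using both generators. Right multiplication permutes the $(n+1)!$ edges of either generator transitively. So every edge lies on at least $2^\lambda/(n+1)!\geq2^{(n-2)!}$ simple cycles.
\end{proof}

\begin{thm}\label{thm:tree}
Let $T$ have a branching box, let $\Rules$ be sound, and let $n\geq6$. A closed tableau for $A_n$ without weakening or cut that is a tree with back edges has at least $2^{(n-2)!}$ nodes.
\end{thm}
\begin{proof}
Without cuts, a round depends only on its first node and the current letter. We may therefore take $\iota$ to be empty in the proof of Theorem~\ref{thm:main}, so that transitions are single rounds. Let $S$ and $\pi$ be given by Lemma~\ref{lem:ranking}. For $v\in S$ and $s\in\{0,1\}$, let $R(v,s)$ be the round from $v$ on $s$, without its final node. It repeats no node, as it is finite and each step is determined by the current node. Let $U$ be the set of nodes on these paths.

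We claim that $\pi_v=\pi_{v'}$ whenever $R(v,s)$ and $R(v',s')$ share a node $u$. The label of $u$ is naively true under the assignment of the second round. The rules $(\land)$, $(\lor)$ and $(\mathsf f)$ pass naive truth from a conclusion back to the premise, so the same holds for all labels on $R(v,s)$ up to $u$. Outside duels, the only disjunctions that occur are guarded by literals over $q$ and $s$, so the letter determines their unique true disjunct. The choice at a modal rule depends only on the node. It follows that $R(v,s')$ also reaches $u$ and then continues like $R(v',s')$. Thus $\delta(v,s')=\delta(v',s')$, which gives the claim. We may therefore extend $\pi$ to $U$ by giving all nodes of $R(v,s)$ the value $\pi_v$.

Let $r\in U$ have least depth in the spanning tree, and suppose that it lies on $R(v,s)$. A path from $r$ within $U$ that repeats no node uses only tree edges, since the target of a first back edge would be on the path already or have smaller depth than $r$. Now take a simple cycle through the edge $\pi_v\to\rho_s\pi_v$ and remove its edge into $\pi_v$. Completing the round from $r$ and then feeding the letters of the remaining edges lifts this simple path to a path in $U$. By the claim, the lift repeats no node, and the values of $\pi$ along it determine the cycle. Different cycles thus give different tree paths from $r$, and these have different endpoints. Lemma~\ref{lem:cycles} completes the proof.
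\end{proof}

\section{Alternation-Free Formulas}

For alternation-free formulas, the memory of $\forall$ is of the same order as the number of sequents. He might hope to store it in the sequent itself, by discarding formulas at modal rules. Our second family prevents this: if he discards one of the relevant formulas, $\exists$ can escape by making a variable $e$ true. For $n\geq3$ let
\begin{align*}
\Z&=\mu z.\bigl((a\To x)\land(\bar a\To\Box x)\land\Box(c\To z)\bigr),\\
E&=\bar e\land(\bar c\To g\To\Z)\land\Box(\bar c\To\bar g\To\Z'),\\
\X&=\mu x.\Box^nE,\\
\Hh&=\nu h.\bigl(\bar e\To(\Diamond g\land\Diamond\bar g\land\Box h\land\X)\bigr),
\end{align*}
where $\Z'$ is $\Z$ with $z$ renamed. Put $I_0=\bar e\land\bar c$ and $I_{i+1}=I_0\land\Box I_i$, and let $B_n=\Hh\land I_{n+1}$. This is an alternation-free test formula of size $O(n)$. We also write $\Z$, $\Z'$ and $E$ for the corresponding members of the closure.

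Let $a_t,c_t,g_t$ be the values of the variables in round $t$. A thread \emph{enters slot $j$} if it unfolds $\X$ in round $j$, and is \emph{held} in round $t$ if it then unfolds $\Z$ or $\Z'$. Define
\[
\wrt(t)=t+1-a_t,\qquad\qquad \rd(t)=t-n-1+g_t .
\]
As long as $e$ is false, a thread at $\Hh$ can enter any slot. A thread held in round $t$ can enter slot $\wrt(t)$, and can be held in round $t+1$ if $c_{t+1}=1$. A thread that has entered slot $j$ can next be held in round $t$ iff $c_t=0$ and $\rd(t)=j$. The bad threads are the infinite threads that eventually stay within $\X$. From then on, such a thread is held at least once in any $n+2$ consecutive rounds.

\begin{thm}\label{thm:af}
Let $T$ have a branching box, let $\Rules$ be sound, and let $n\geq3$. Then $B_n$ is unsatisfiable, and in every closed tableau for $B_n$ without weakening or cut at least $2^{\lfloor n/3\rfloor}/96$ nodes carry the same sequent.
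\end{thm}
\begin{proof}
\emph{Unsatisfiability.} Let $\forall$ play canonically with $g_t=1-a_{t-n-1}$ for $t\geq n+1$, so that $\rd(t)=\wrt(t-n-1)$. This needs finite memory. The literal $\bar e$ appears in every round, up to round $n+1$ because of $I_{n+1}$, and afterwards because $\Hh$ produced $\X$ in the round $n$ steps earlier. So both diamonds are available on every open branch.

On an infinite path there is, for each $t\geq n+1$, a thread from the root that leaves $\Hh$ before round $2n+2$ and is held in round $t$. Indeed, if $c_t=1$ then $t>n+1$ and we extend the thread for $t-1$. If $c_t=0$ and $t\geq2n+2$, we extend the thread for $t-n-1$. Otherwise we enter slot $\rd(t)\geq0$ from $\Hh$. K\"onig's lemma gives a bad thread, so the tableau is closed and Proposition~\ref{prop:sound} applies.

\emph{Many nodes.} Fix a closed tableau as in the statement. Let $\Sigma$ consist of the four assignments to $a$ and $c$, with $e$ false. Then $B_n$ is stable, and the root accepts any word in which $c$ is always false. After $n+2$ rounds on such a word, no $I_i$ remains. From the node reached, all words are accepted, each round depends only on its first node and the current letter, and the value of $g$ depends only on that node. Let $Q$ be the set of nodes at which these further rounds begin.

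Consider a run from some $v\in Q$, with rounds numbered from $0$. Slot $j\geq1$ is \emph{unwritten} if $a_{j-1}=1$ and $a_j=0$, so that $j$ is not a value of $\wrt$. The run \emph{errs} in round $t$ if $\rd(t)$ is unwritten. This is determined before the letter of round $t$ is chosen. After an error, we continue with $c_t=0$ and $c_{t+1}=\dots=c_{t+n+1}=1$. A thread that was already within $\X$ at the start of the run cannot have entered slot $\rd(t)$. So it is not held in round $t$, nor in the following $n+1$ rounds, and it is finite. If every node of $Q$ had an erring run, we could repeat this forever and obtain a run without a bad thread, contrary to Lemma~\ref{lem:walk}. Hence some $v\in Q$ has no erring run.

From $v$, feed values of $a$ that form a word in $\{100,110\}^{\lfloor n/3\rfloor}$, with $c=0$. Suppose that two different words lead to the same node, and continue both runs in the same way. Let $j$ be the last position of a block in which the words differ. Slot $j-1$ is unwritten in one run, and slot $j$ in the other. In round $j+n$ both runs have the same value of $g$, and hence the same value $\rd(j+n)\in\{j-1,j\}$. So one of them errs, a contradiction. This shows $|Q|\geq2^{\lfloor n/3\rfloor}$.

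\emph{Few labels.} The label of a node in $Q$ contains at most one of $g$ and $\bar g$. Its other members are among $\Box^iE$ for $0\leq i<n$ and the five formulas
\[
\Hh,\qquad \X,\qquad c\To\Z,\qquad c\To\Z',\qquad \bar c\To\bar g\To\Z'.
\]
We show that such a sequent is satisfiable if it omits some $\Box^iE$. Take a tree whose root satisfies the given literal, in which states of depth less than $i$ have a $g$-successor and a $\bar g$-successor, and all other states have one successor. Make $e$ true exactly at depth $i$, $c$ false everywhere, and $a$ true exactly at even depths. At each depth $t>i$, choose $g$ so that $\rd(t)$ is odd.

In the model-checking game, let $\exists$ resolve each implication according to its guard and name the evident successors at modal formulas. She leaves $\Hh$ at depth $i$ at the latest. A play that is held once can only go on to enter an even slot $j\geq0$, and this slot is never read because $j+n>i$. So all plays are finite. The only false literal that could be reached is the conjunct $\bar e$ of $E$ at depth $i$, and reaching it would require $\Box^iE$ at the root. Hence $\exists$ wins.

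By Proposition~\ref{prop:sound}, all labels in $Q$ contain every $\Box^iE$ with $i<n$. This leaves $2^5\cdot3=96$ possible labels.
\end{proof}

\section{Conclusions}

The distinction between nodes and labels in the tableaux of \cite{CKP} is necessary, and the amount of repetition that their construction allows at bounded alternation depth is of the right order. For a logic with a branching box and a sound and complete rule set, the worst case over unsatisfiable formulas of size $N$ is
\begin{itemize}
\item $2^{\Theta(N\log N)}$ for the number of nodes of a closed tableau, and also for the number of copies of a single sequent;
\item $2^{2^{\Theta(N\log N)}}$ for the number of nodes of a closed tableau that is a tree with back edges;
\item $2^{\Theta(N)}$ for the number of copies of a single sequent on guarded alternation-free formulas.
\end{itemize}
Weakening and conservative cuts do not reduce the number of nodes in the first item below $2^{\Theta(N\log N)}$. Our method does not extend to cuts that introduce new fixpoint formulas, for which naive truth is not defined, and our lower bounds do not cover the monotone $\mu$-calculus. We leave both cases open.

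\end{document}
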